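\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\EE}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\PP}[1]{\mathbb{P}\left\{{#1}\right\}}
\newcommand{\One}[1]{\mathbf{1}\left\{{#1}\right\}}
\newcommand{\qhp}{\widehat{q}^{\,+}}
\newcommand{\qhm}{\widehat{q}^{\,-}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\Ch}{\widehat{C}}
\newcommand{\muh}{\widehat{\mu}}
\newcommand{\mut}{\widetilde{\mu}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}

\title{Predictive inference with the higher-order jackknife+}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper lowers the factor of two in the $1-2\alpha$ coverage guarantee of the jackknife+. The \emph{jackknife+ of order $r$} holds out $r$ points at a time and uses the smallest of their residuals. For exchangeable data and any algorithm, symmetric or not, we prove that its coverage is at least $1-(r+1)^{1/r}\alpha$. Order one is the jackknife+ itself; the factor is $\sqrt3$ at order two and tends to one as $r$ grows. The same guarantee holds with only $n$ model fits, and for stable algorithms the interval is asymptotically that of the jackknife+ at the same level. The constant is sharp for i.i.d.\ data and is the best possible among monotone symmetric rules for merging leave-$r$-out conformal p-values. Among all monotone rules that compare the test residual with held-out residuals, the best constant is $1+1/r+O(1/r^2)$, and we identify it through the Caccetta--H\"aggkvist problem. Finally, we find the exact worst-case coverage of the original jackknife+ on i.i.d.\ data, at every sample size.
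\end{abstract}

\section{Introduction}

Consider training points $Z_i=(X_i,Y_i)\in\R^d\times\R$, $i=1,\dots,n$, and a test point $Z_{n+1}$, where the $n+1$ points are exchangeable. Given a regression algorithm and a level $\alpha$, the goal is an interval, computed from the training data and $X_{n+1}$, that contains $Y_{n+1}$ with probability about $1-\alpha$.

The jackknife+ of \citet{bcrt21} fits a model $\muh_{-i}$ without point $i$, computes $R^{\rm LOO}_i=|Y_i-\muh_{-i}(X_i)|$, and returns
\begin{equation}\label{eqn:jp}
\Ch^{\rm J+}_{n,\alpha}(X_{n+1})=\Big[\qhm_{n,\alpha}\big\{\muh_{-i}(X_{n+1})-R^{\rm LOO}_i\big\},\ \qhp_{n,\alpha}\big\{\muh_{-i}(X_{n+1})+R^{\rm LOO}_i\big\}\Big],
\end{equation}
where $\qhm$ and $\qhp$ are lower and upper empirical quantiles. Their main theorem states that, for every symmetric algorithm,
\begin{equation}\label{eqn:old}
\PP{Y_{n+1}\in\Ch^{\rm J+}_{n,\alpha}(X_{n+1})}\ge 1-2\alpha .
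\end{equation}
A user who needs a guarantee of $90\%$ must therefore run the method at a nominal $95\%$, and will typically pay for a $95\%$ interval.

The factor of two arises because residuals are compared in pairs. In this paper we compare them in groups of $r+1$, made up of the test point and $r$ held-out training points, and we count the groups in which the test residual is the \emph{smallest}. If the test point lies at the boundary of the worst $\alpha$ fraction of the data, this should happen in a fraction $\alpha^r$ of the groups. We calibrate the interval accordingly, and prove that the factor $2$ in \eqref{eqn:old} becomes
\[
c_r=(r+1)^{1/r}:\qquad c_1=2,\quad c_2\approx1.73,\quad c_3\approx1.59,\quad c_{10}\approx1.27,\quad c_r\to1 .
\]
This uses no symmetry of the algorithm, and it can be achieved with the same number of fits as the jackknife+.

For $r\ge2$ the guarantee concerns a different interval from \eqref{eqn:jp}. Some change of method is necessary: we show that the counting bound behind \eqref{eqn:old} is attained exactly by i.i.d.\ data, for every $n$ and $\alpha$.

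\subsection{Background}

The jackknife+ is closely related to the cross-conformal predictors of \citet{vovk15}. The bound \eqref{eqn:old} rests on the tournament inequality of \citet{landau53}. It has been extended, with the same factor of two, to bagged models \citep{kim20}, to nested prediction sets \citep{gupta22}, and to approximations of full conformal prediction \citep{bzb26}. With $k=\lfloor\alpha(n+1)\rfloor\ge1$, the proof bounds the miscoverage by $(2k-1)/(n+1)$, a form recorded by \citet{liuxu26}. In the other direction, \citet[Theorem 2]{bcrt21} give an i.i.d.\ example with miscoverage at least $2\alpha-6\sqrt{\log n/n}$. Nonsymmetric algorithms are treated by \citet{bcrt23}, who add a random swap to the method.

Two earlier modifications reach coverage $1-\alpha$. The jackknife-minmax of \citet{bcrt21} widens the interval by the whole range of the leave-one-out predictions, and this range need not vanish for a stable algorithm (Section~\ref{sec:knn}). \citet{gasparin26} shows that the jackknife+ statistic is a p*-value in the sense of \citet{wang24}, and replaces $\alpha$ by a random level that is essentially uniform on $(0,2\alpha)$. That randomness persists as $n\to\infty$.

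Our construction has three close antecedents. \citet{lei24} compare residuals in triples, in a leave-two-out placebo test that counts the triples in which the treated unit has the \emph{largest} residual. \citet{vovkwang20} obtain the constant $c_r$ for power means of p-values; Section~\ref{sec:related} explains the connection, and why their result requires large held-out sets. Finally, our counting inequality is a version, for tuples, of the inequality for losing scores in hypertournaments \citep{zhou00}.

\subsection{Notation}

For a list $v_1,\dots,v_M$ and $\beta\in[0,1)$, let $\qhp_{M,\beta}\{v_i\}$ be its $\lfloor\beta(M+1)\rfloor$-th largest entry and $\qhm_{M,\beta}\{v_i\}$ its $\lfloor\beta(M+1)\rfloor$-th smallest entry. The $0$-th largest entry is $+\infty$ and the $0$-th smallest is $-\infty$. These are the quantiles used in \eqref{eqn:jp}. An interval whose endpoints are in the wrong order is empty.

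An algorithm $\alg$ is a measurable map from ordered lists of data points to functions $\R^d\to\R$. For $S\subseteq\{1,\dots,n\}$, let $\muh_{-S}$ be its output on the training list with the entries in $S$ deleted. The algorithm receives the remaining points in their original order, without their indices. It is \emph{symmetric} if it ignores the order, and \emph{constant} if it ignores its input. A randomized algorithm whose fits share one independent seed is covered by conditioning on the seed.

Throughout, $n\ge2$, $1\le r\le n-1$, and $\alpha\in(0,1)$.

\section{The jackknife+ of order $r$}\label{sec:method}

Let $\cI=\{0,1,\dots,n\}^r$. For $I=(i_1,\dots,i_r)\in\cI$, let $S(I)$ be the set of nonzero entries of $I$; these are the points to be held out. The symbol $0$ stands for the test point, and supplies the usual correction from $n$ to $n+1$. For $I\neq\mathbf 0$, define
\[
R_I=\min_{i\in S(I)}\big|Y_i-\muh_{-S(I)}(X_i)\big|
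\]
and
\[
L_I=\muh_{-S(I)}(X_{n+1})-R_I,\qquad U_I=\muh_{-S(I)}(X_{n+1})+R_I .
\]
Set $L_{\mathbf 0}=-\infty$ and $U_{\mathbf 0}=+\infty$. The jackknife+ of order $r$ is
\begin{equation}\label{eqn:def}
\Ch^{(r)}_{n,\alpha}(X_{n+1})=\Big[\qhm_{M,\alpha^r}\{L_I\},\ \qhp_{M,\alpha^r}\{U_I\}\Big],
\end{equation}
where the quantiles run over the $M=(n+1)^r-1$ nonzero tuples. For $r=1$ this is \eqref{eqn:jp}.

Taking a minimum and raising the level to the power $r$ offset each other exactly. For any $v_1,\dots,v_n$ and $\beta\in[0,1)$,
\begin{equation}\label{eqn:identity}
\qhp_{M,\beta^r}\Big\{\min_{i\in S(I)}v_i\Big\}=\qhp_{n,\beta}\{v_i\}.
\end{equation}
To check this, suppose that $v_1\ge\dots\ge v_n$ and let $k=\lfloor\beta(n+1)\rfloor$. If $k=0$, both sides are $+\infty$. Otherwise, exactly $k^r-1$ nonzero tuples have all entries below $k$, so $v_k$ occupies positions $k^r,\dots,(k+1)^r-1$ in the decreasing list of minima. The index $\lfloor\beta^r(n+1)^r\rfloor$ lies in this range.

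In particular, for a constant algorithm every order gives the same interval as the jackknife+. Section~\ref{sec:stability} extends this to stable algorithms.

\subsection{Assumption-free guarantees}

Our main result is that the worst case improves with the order.

\begin{theorem}\label{thm:main}
For exchangeable data and any algorithm,
\[
\PP{Y_{n+1}\in\Ch^{(r)}_{n,\alpha}(X_{n+1})}\ge1-(r+1)^{1/r}\,\alpha .
\]
\end{theorem}

\noindent The case $r=1$ is \eqref{eqn:old} without the symmetry assumption. We prove Theorem~\ref{thm:main} in Section~\ref{sec:proof}, and the remaining theorems in Appendix~\ref{sec:app}.

The next result shows that nothing more can be gained at order one, and that $c_r$ is the right constant at every order.

\begin{theorem}\label{thm:sharp}
Let $d\ge1$.
\begin{enumerate}
\item[(a)] Suppose that $k=\lfloor\alpha(n+1)\rfloor\ge1$. The maximum of $\PP{Y_{n+1}\notin\Ch^{\rm J+}_{n,\alpha}(X_{n+1})}$, over i.i.d.\ data and symmetric algorithms, is attained and equals
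\[
\min\Big\{1,\ \frac{2k-1}{n+1}\Big\}.
\]
\item[(b)] For every $r$ and every $0<p<\min\{1,c_r\alpha\}$, there are a distribution and a symmetric algorithm such that, for i.i.d.\ data,
\[
\liminf_{n\to\infty}\PP{Y_{n+1}\notin\Ch^{(r)}_{n,\alpha}(X_{n+1})}\ge p .
\]
\end{enumerate}
\end{theorem}

\noindent The upper bound in (a) is the known one. The matching example is new, and closes the gap of order $\sqrt{\log n/n}$ between Theorems 1 and 2 of \citet{bcrt21}.

\subsection{Optimality among counting rules}

One might hope to do better by using more than the smallest held-out residual. For a candidate response $y$, let
\[
m_I(y)=\#\Big\{j\le r:\ i_j=0\ \text{ or }\ \big|Y_{i_j}-\muh_{-S(I)}(X_{i_j})\big|\ge\big|y-\muh_{-S(I)}(X_{n+1})\big|\Big\}.
\]
For $a=1,\dots,r$, let $H_a(y)$ be the fraction of tuples with $m_I(y)\ge a$. We allow two conventions: the fraction is taken over all of $\cI$, or only over tuples with distinct nonzero entries. A \emph{counting rule} excludes $y$ when $(H_1(y),\dots,H_r(y))$ lies in a fixed set $\mathcal R_n\subseteq[0,1]^r$ that is closed under decreasing coordinates.

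Under the second convention, $(1+m_I(y))/(r+1)$ is the split conformal p-value for the held-out set $S(I)$. Counting rules then include every deterministic, symmetric, monotone way of merging these p-values. Under the first convention they include the rule $H_r(y)\le\alpha^r$, whose miscoverage is at most $c_r\alpha$ by the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:optimal}
Fix $r$. Suppose that a sequence of counting rules has miscoverage at least $\alpha-o(1)$, as $n\to\infty$, for a constant algorithm with i.i.d.\ continuous residuals. Then for every $0<p<\min\{1,c_r\alpha\}$, its miscoverage in the example of Theorem~\ref{thm:sharp}(b) is at least $p-o(1)$.
\end{theorem}

\subsection{A randomized level}

Randomizing the level removes the remaining factor, and less randomness is needed at higher orders.

\begin{theorem}\label{thm:random}
Suppose that $\alpha\le r/(r+1)$. Let $\widetilde\alpha=(1+1/r)\,\alpha\,\xi^{1/r}$, where $\xi\sim{\rm Unif}(0,1)$ is independent of the data. For exchangeable data and any algorithm,
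\[
\PP{Y_{n+1}\in\Ch^{(r)}_{n,\widetilde\alpha}(X_{n+1})}\ge1-\alpha .
\]
\end{theorem}

\noindent The level $\widetilde\alpha$ has mean $\alpha$ and standard deviation $\alpha/\sqrt{r(r+2)}$. At $r=1$ it is the uniform threshold of \citet{wang24}, which \citet{gasparin26} applies to the jackknife+ with a finite-sample refinement.

\subsection{The envelope method}

Counting rules ignore which training points have larger residuals than the test point. We now determine how much this information is worth. Let
\[
A_{i,S}(y)=\One{|Y_i-\muh_{-S}(X_i)|\ge|y-\muh_{-S}(X_{n+1})|},\qquad i\in S,\ |S|\le r .
\]
A \emph{monotone comparison rule} decides whether to exclude $y$ as a fixed function of this array, in such a way that an excluded array stays excluded when ones are changed to zeros.

Define the \emph{envelope interval}
\begin{equation}\label{eqn:env}
\Ch^{(r),\rm env}_{n,\alpha}(X_{n+1})=\Big[\qhm_{n,\alpha}\{L_i^{\rm env}\},\ \qhp_{n,\alpha}\{U_i^{\rm env}\}\Big],
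\end{equation}
where $[L_i^{\rm env},U_i^{\rm env}]$ is the smallest interval containing $\muh_{-S}(X_{n+1})\pm|Y_i-\muh_{-S}(X_i)|$ for all $S\ni i$ with $|S|\le r$. This is again the jackknife+ when $r=1$.

Let $\delta_r$ be the supremum of the ratio of minimum out-degree to number of vertices, over finite digraphs with no directed cycle of length at most $r+1$. Since $2$-cycles are excluded, $\delta_r\le1/2$. Put $\kappa_r=1/(1-\delta_r)$.

\begin{theorem}\label{thm:env}
The envelope interval has the following properties.
\begin{enumerate}
\item[(a)] For exchangeable data and any algorithm, its coverage is at least $1-\kappa_r\alpha$.
\item[(b)] Its worst-case miscoverage, over exchangeable data and symmetric algorithms, tends to $\min\{1,\kappa_r\alpha\}$ as $n\to\infty$.
\item[(c)] Suppose that a monotone comparison rule returns a subset of $\Ch^{\rm J+}_{n,\alpha}(X_{n+1})$ whenever the algorithm is constant. Then it returns a subset of the envelope interval for every algorithm and data set.
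\end{enumerate}
\end{theorem}

\noindent Thus $\kappa_r$ is the best factor available to these rules. To evaluate it, first take the integers modulo $(r+1)m+1$, with arcs from $v$ to $v+1,\dots,v+m$. This digraph has no directed cycle of length at most $r+1$, so $\delta_r\ge1/(r+1)$. The conjecture of \citet{ch78} would give equality.

For upper bounds we use two published results. A digraph on $s$ vertices with minimum out-degree at least $0.3465s$ has a directed cycle of length at most $3$ \citep{hkn17}. One with minimum out-degree $m\ge1$ has a directed cycle of length at most $\lceil s/m\rceil+73$ \citep{shen02}, whence $\delta_r\le1/(r-72)$ for $r\ge74$. Therefore
\[
\frac32\le\kappa_2<1.531,\qquad\qquad 1+\frac1r\le\kappa_r\le1+\frac1{r-73}\quad(r\ge74).
\]
Like the jackknife-minmax, the envelope interval takes extremes over many fits. We regard it as a benchmark for what comparisons can achieve, and \eqref{eqn:def} as the more useful method.

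\section{Subsampling the fits}

Computing \eqref{eqn:def} takes $\sum_{j=1}^r\binom nj$ fits. To reduce this cost, draw $I_1,\dots,I_B$ uniformly from $\cI$, independently of each other and of the data, and set
\begin{equation}\label{eqn:sub}
\Ch^{(r),B}_{n,\alpha}(X_{n+1})=\Big[\qhm_{B,\alpha^r}\{L_{I_b}\},\ \qhp_{B,\alpha^r}\{U_{I_b}\}\Big].
\end{equation}

\subsection{Assumption-free guarantee with $B$ fits}

\begin{theorem}\label{thm:sub}
Let $B\ge1$, and let the algorithm be arbitrary.
\begin{enumerate}
\item[(a)] For exchangeable data,
\[
\PP{Y_{n+1}\in\Ch^{(r),B}_{n,\alpha}(X_{n+1})}\ge1-(r+1)^{1/r}\,\alpha .
\]
\item[(b)] For any fixed data set and $0<\eta<\min\{\alpha,1-\alpha\}$,
\[
\Ch^{(r)}_{n,\alpha+\eta}(X_{n+1})\subseteq\Ch^{(r),B}_{n,\alpha}(X_{n+1})\subseteq\Ch^{(r)}_{n,\alpha-\eta}(X_{n+1})
\]
with probability at least $1-4\exp\{-2B(\eta\alpha^{r-1}-1/B)_+^2\}$.
\end{enumerate}
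\end{theorem}

\noindent For example, $n$ fits that each omit at most two points give coverage at least $1-\sqrt3\,\alpha$. The number of fits affects only the width. The interval is all of $\R$ if $\alpha^r(B+1)<1$, so $B$ should be large compared with $\alpha^{-r}$.

\subsection{Related method: power means of p-values}\label{sec:related}

\citet{vovkwang20} prove that arbitrarily dependent p-values $P_1,\dots,P_K$ satisfy
\[
\PP{\Big(\frac1K\sum_{j=1}^KP_j^r\Big)^{1/r}\le\alpha}\le c_r\alpha .
\]
This can be applied to conformal p-values from large folds. With only $r$ points held out, however, each conformal p-value is at least $1/(r+1)$, and the resulting prediction set is all of $\R$ for $\alpha<1/(r+1)$.

The agreement of the constants has a simple explanation. If the test residual has tail probability $P$ under a fitted model, then $r$ fresh residuals all reach it with probability $P^r$. So $H_r$ plays the role of an average of $r$-th powers of p-values, although no single fit estimates its own p-value accurately. Theorem~\ref{thm:main} is to power means what \eqref{eqn:old} is to the arithmetic mean.

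\section{Summary of guarantees and costs}

The table compares the methods at nominal level $\alpha$. The first three rows are earlier results.

\begin{center}\small
\begin{tabular}{l|c|c|l}
Method & Miscoverage at most & Fits & Comment\\\hline
Jackknife+ & $2\alpha$ & $n$ & \\
Jackknife-minmax & $\alpha$ & $n$ & extremes over fits\\
Randomized jackknife+ & $\alpha$ & $n$ & level has s.d.\ $\approx\alpha/\sqrt3$\\\hline
Order $r$ \eqref{eqn:def} & $(r+1)^{1/r}\alpha$ & $O(n^r)$ & \\
Subsampled \eqref{eqn:sub} & $(r+1)^{1/r}\alpha$ & $B$ & needs $B\gg\alpha^{-r}$\\
Randomized order $r$ & $\alpha$ & $O(n^r)$ & level has s.d.\ $\alpha/\sqrt{r(r+2)}$\\
Envelope \eqref{eqn:env} & $\kappa_r\alpha$ & $O(n^r)$ & extremes over fits
\end{tabular}
\end{center}

\section{Width under stability assumptions}\label{sec:stability}

A better guarantee would be of little interest if it always came with a wider interval. We now show that for stable algorithms the additional width is negligible.

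\subsection{Out-of-sample stability}

In this section the data are i.i.d. Following \citet{bcrt21}, call $\alg$ \emph{$(\eps,\nu)$ out-of-sample stable at sample size $m$} if, for each $i\le m$, deleting the $i$-th of $m$ training points changes the prediction at an independent test point by more than $\eps$ with probability at most $\nu$. Let $\Ch^{{\rm J+},e}_{n,\beta}$ denote the jackknife+ at level $\beta$ with both endpoints moved outward by $e$, or inward if $e<0$.

\begin{theorem}\label{thm:stable}
Let $r\ge2$, and suppose that $\alg$ is $(\eps,\nu)$ out-of-sample stable at sample sizes $n-r+1,\dots,n-1$. Let $e=2(r-1)\eps$ and $0<\eta<\min\{\alpha,1-\alpha\}$. Then
\[
\Ch^{{\rm J+},-e}_{n,\alpha+\eta}(X_{n+1})\subseteq\Ch^{(r)}_{n,\alpha}(X_{n+1})\subseteq\Ch^{{\rm J+},e}_{n,\alpha-\eta}(X_{n+1})
\]
with probability at least $1-\dfrac{2r(r-1)\nu}{\eta\,\alpha^{r-1}}$.
\end{theorem}

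\noindent For fixed $r$ and $\alpha$ with $\eps,\nu\to0$, the choice $\eta=\sqrt\nu$ makes every error term vanish. An assumption-free guarantee of $1-\alpha$ then costs the width of the jackknife+ at level $\alpha/c_r$, where \eqref{eqn:old} requires level $\alpha/2$.

\subsection{Example: nearest neighbors}\label{sec:knn}

In the absence of ties, $K$-nearest-neighbor regression is $(0,K/m)$ stable at sample size $m$ \citep{bcrt21}, since a given point is among the neighbors with probability $K/m$. Fix $K$ and $\alpha$, and take
\[
B=n,\qquad r=\Big\lfloor\frac{\log n}{4\log(1/\alpha)}\Big\rfloor,\qquad\eta=n^{-1/8},
\]
so that $\alpha^r\ge n^{-1/4}$ and $r\eta\to0$. Apply Theorem~\ref{thm:sub}(b), and Theorem~\ref{thm:stable} at the levels $\alpha\pm\eta$. With probability tending to one, the interval \eqref{eqn:sub} lies between the jackknife+ intervals at levels $\alpha\pm2n^{-1/8}$. By Theorem~\ref{thm:sub}(a), the same procedure has coverage at least
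\[
1-\alpha-O\Big(\frac{\log\log n}{\log n}\Big)
\]
for every algorithm.

The jackknife-minmax behaves differently. For $K=1$, its width exceeds $2\qhp_{n,\alpha}\{R_i^{\rm LOO}\}$ by the absolute difference between the responses of the two nearest neighbors of $X_{n+1}$. With noisy responses this excess does not tend to zero.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Write $N=n+1$ and $[N]=\{1,\dots,N\}$. For nonempty $T\subseteq[N]$ with $|T|\le r+1$, let $\mut_{-T}$ be the output of $\alg$ on the list $(Z_1,\dots,Z_N)$ with the entries in $T$ deleted. Define
\[
R_{t,T}=|Y_t-\mut_{-T}(X_t)|,\qquad t\in T .
\]
Say that $t$ is \emph{last} in $T$ if $R_{t,T}\le R_{j,T}$ for all $j\in T$. Every $T$ has at least one last element. Let
\[
Q_t=\frac1{N^r}\,\#\big\{(i_1,\dots,i_r)\in[N]^r:\ t\text{ is last in }\{t,i_1,\dots,i_r\}\big\}.
\]
We adopt the terminology and three-step plan of \citet{bcrt21}, and call $t$ \emph{strange} if $Q_t\le\alpha^r$.
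\begin{itemize}
\item Step 1 shows that there are at most $c_r\alpha N$ strange points.
\item Step 2 deduces that the test point is strange with probability at most $c_r\alpha$.
\item Step 3 shows that the interval covers unless the test point is strange.
\end{itemize}

\paragraph{Step 1: counting last places}
Take any $\cS\subseteq[N]$, of size $s$. In each of the $s^{r+1}$ tuples $(i_0,\dots,i_r)\in\cS^{r+1}$, some coordinate $i_j$ is last in $\{i_0,\dots,i_r\}$. Permuting coordinates does not change this set, so the number of tuples in which coordinate $j$ is last is the same for all $j$. This number is therefore at least $s^{r+1}/(r+1)$. Taking $j=0$ gives
\begin{equation}\label{eqn:count}
\frac1N\sum_{t\in\cS}Q_t\ \ge\ \frac{(s/N)^{r+1}}{r+1}.
\end{equation}
Now let $v\ge0$ and $\cS=\{t:Q_t\le v\}$. The left side of \eqref{eqn:count} is at most $vs/N$, and hence
\begin{equation}\label{eqn:few}
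\frac{\#\{t:Q_t\le v\}}N\le\big((r+1)v\big)^{1/r}=c_rv^{1/r}.
\end{equation}

\paragraph{Step 2: using exchangeability}
Fix $t$, and move $Z_t$ to the end of the list without disturbing the order of the other points. Every fit that enters $Q_t$ omits $Z_t$, so each such fit receives the same ordered list before and after the move. Thus
\[
Q_t(Z_1,\dots,Z_N)=Q_N(Z_1,\dots,Z_{t-1},Z_{t+1},\dots,Z_N,Z_t),
\]
whether or not $\alg$ is symmetric. By exchangeability, $Q_t$ has the same distribution as $Q_N$. Taking expectations in \eqref{eqn:few} yields
\begin{equation}\label{eqn:tail}
\PP{Q_N\le v}\le c_rv^{1/r}\qquad\text{for all }v\ge0 .
\end{equation}

\paragraph{Step 3: returning to the interval}
Identify $\cI$ with $[N]^r$ by replacing each $0$ with $N$. For $T=S(I)\cup\{N\}$ we have $\mut_{-T}=\muh_{-S(I)}$. So $N$ is last in $T$ exactly when $Y_N\in[L_I,U_I]$, and this includes the case $I=\mathbf 0$. It follows that
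\begin{equation}\label{eqn:Q}
Q_N=\frac1{N^r}\sum_{I\in\cI}\One{Y_N\in[L_I,U_I]},
\end{equation}
which is $H_r(Y_N)$ under the first convention.

Let $J=\lfloor\alpha^rN^r\rfloor$, and suppose that $Y_N\notin\Ch^{(r)}_{n,\alpha}(X_N)$. Then $J\ge1$, and $Y_N$ is either above the $J$-th largest $U_I$ or below the $J$-th smallest $L_I$, among nonzero tuples. In both cases at most $J-1$ nonzero tuples contribute to \eqref{eqn:Q}. Adding the zero tuple gives $Q_N\le J/N^r\le\alpha^r$. By \eqref{eqn:tail}, this has probability at most $c_r\alpha$. \qed

\section{Summary}

The factor of two in the jackknife+ guarantee is the first term of the sequence $(r+1)^{1/r}$. The later terms are obtained by holding out $r$ points and asking how often the test residual is the smallest. They need no more than $n$ fits and, for fixed $r$ and stable algorithms, no additional width in the limit. The proof uses residuals only through their order within each fit, so it applies to the set $\{y:H_r(y)>\alpha^r\}$ for any conformity score.

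There are limitations. The number of fits must exceed roughly $\alpha^{-r}$, which confines the method to small $r$ at usual levels. For an unstable algorithm the interval may be wider than the jackknife+, and we have not studied this empirically. We also leave open whether the constant $\kappa_r$ of the envelope method is attained by i.i.d.\ data when $r\ge2$.

\appendix

\section{Additional proofs}\label{sec:app}

We keep the notation of Section~\ref{sec:proof}, and write $k=\lfloor\alpha N\rfloor$.

\subsection{Proof of Theorem~\ref{thm:sharp}(a)}

\paragraph{Upper bound}
Let $r=1$, and suppose that there are $s\ge1$ strange points. Each is last in its own singleton, and each pair of them has a last element. Since $NQ_t$ is an integer, it is at most $k$ for strange $t$. Hence $s+\binom s2\le sk$, that is, $s\le2k-1$. Steps 2 and 3 complete the bound.

\paragraph{Construction}
The idea is to predict at $x$ using the rank of $x$ among the training features, in a way that depends on the parity of this rank. All comparisons are then determined by ranks, so there is no sampling fluctuation.

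Let $X\sim{\rm Unif}(0,1)$, padded with zeros if $d>1$, and let $Y\equiv0$. Put $\ell=k-1$ and $s=2\ell+1$. For $1\le j\le2\ell$, define
\[
f(j)=(-1)^j\min\{j,s-j\},\qquad
\tau_j=\begin{cases}-(-1)^j,&j\le\ell,\\ \phantom{-}(-1)^j,&j>\ell.\end{cases}
\]
Then $f(s-j)=-f(j)$, and the values of $f$ are the distinct integers $\pm1,\dots,\pm\ell$. Given a training set, let $j(x)$ be one plus the number of training features below $x$. The algorithm returns $-\rho$, where for $x\in(0,1)$
\[
\rho(x)=\begin{cases}\ell+2+f(j(x))-\tau_{j(x)}\,x/2,&j(x)\le2\ell,\\ 1-x,&j(x)>2\ell.\end{cases}
\]
This algorithm is symmetric. Also $\rho>1$ in the first case and $0<\rho<1$ in the second.

Label the $N$ points by the increasing order of their features, which are almost surely distinct. In a pair $\{u,v\}$, say that the point with the larger residual under $\mut_{-\{u,v\}}$ \emph{wins}. When $u<v$ are both deleted, the function $j(\cdot)$ equals $u$ at point $u$ and $v-1$ at point $v$. Consequently:
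\begin{itemize}
\item if $u\le s<v$, then $u$ wins;
\item if $u+1<v\le s$, then $u$ wins if $f(u)>f(v-1)$, and $v$ wins otherwise;
\item if $u+1=v\le s$, then $u$ wins if $\tau_u=1$, and $v$ wins otherwise.
\end{itemize}

\paragraph{The tournament is regular}
The last two rules define a tournament on $\{1,\dots,s\}$, even when $s>N$. We claim that every vertex loses exactly $\ell$ games. For $1\le j\le2\ell$, let
\[
P_j=\tau_j+\sum_{b=j+1}^{2\ell}{\rm sgn}\big(f(j)-f(b)\big),\qquad
P_j'=-\tau_j+\sum_{a=1}^{j-1}{\rm sgn}\big(f(j)-f(a)\big).
\]
Here $P_j$ counts the wins minus the losses of vertex $j$ against later vertices, and $P_j'$ does the same for vertex $j+1$ against earlier vertices.

The indices strictly between $j$ and $s-j$ all belong to the same one of these two sums. Their $f$-values exceed $|f(j)|$ in absolute value and come in opposite pairs, so their contributions cancel. Every other index different from $j$ contributes ${\rm sgn}f(j)=(-1)^j$. If $j\le\ell$, there are $j$ such indices after $j$ and $j-1$ before it. If $j>\ell$, there are $s-j-1$ after it and $s-j$ before it. Including the terms $\pm\tau_j$, we obtain in both cases
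\[
P_j=(-1)^j\min\{j-1,\,s-j\},\qquad P_j'=(-1)^j\min\{j,\,s-j-1\}.
\]
Thus $P_1=0$, $P'_{s-1}=0$, and $P_u+P'_{u-1}=0$ for $1<u<s$. This proves the claim.

\paragraph{Conclusion}
With probability $\min\{s,N\}/N$, the test point has rank at most $s$. It then wins against all but at most $k-1$ training points. For each point $i$ that it beats,
\[
\muh_{-i}(X_N)+R_i^{\rm LOO}=-\rho(X_N)+\rho(X_i)<0,
\]
where $\rho=-\muh_{-i}$. The upper endpoint of \eqref{eqn:jp} is the $k$-th largest of the $n$ values $\muh_{-i}(X_N)+R_i^{\rm LOO}$. It is therefore negative, and the interval misses $Y_N=0$. \qed

\subsection{Proofs of Theorems~\ref{thm:sharp}(b) and~\ref{thm:optimal}}

\paragraph{Construction}
We use a modular sum to make the fit unstable, in the spirit of the examples of \citet{bcrt21} and \citet{bian23}. Let $Y\equiv0$ and $X=(G,V,W)$, with independent $G\sim{\rm Bernoulli}(p)$ and $V,W\sim{\rm Unif}[0,1)$. All three can be generated measurably from one uniform coordinate, so any $d\ge1$ is allowed. Write $\langle\cdot\rangle$ for the fractional part. The algorithm computes the sum $\theta$ of the $W_i$ over its input, modulo one, and returns
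\[
(g,v,w)\mapsto-g\,\big(1+\langle v+\theta\rangle\big).
\]

Let $F_a(q)=\PP{{\rm Binomial}(r,q)\ge a}$ and $\xi\sim{\rm Unif}(0,1)$. We claim that, conditionally on the event $G_N=1$,
\begin{equation}\label{eqn:limit}
H_a(Y_N)\to\EE{F_a(p\xi)}\quad\text{in probability},\qquad a=1,\dots,r .
\end{equation}
The fraction of tuples with a zero or a repeated entry tends to zero, so it suffices to use the second convention.

Assume that $n>2r$. Condition on $X_N$, with $G_N=1$, and on $\Theta=\langle W_1+\dots+W_n\rangle$. Any $2r$ training points remain i.i.d.\ with their original law, because $\Theta$ contains a further independent uniform summand. For a tuple $I$ with distinct nonzero entries, the fit uses
\[
\theta_I=\Big\langle\Theta-\sum_{i\in S(I)}W_i\Big\rangle,
\]
which is uniform and independent of $(G_i,V_i)_{i\in S(I)}$. Hence $\xi_I=1-\langle V_N+\theta_I\rangle$ is uniform. A point $i\in S(I)$ contributes to $m_I(Y_N)$ exactly when $G_i=1$ and $\langle V_i+\theta_I\rangle\ge\langle V_N+\theta_I\rangle$. Given $\theta_I$, these events are independent, each with probability $p\xi_I$.

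The conditional mean of $H_a(Y_N)$ is therefore $\EE{F_a(p\xi)}$. Disjoint tuples give conditionally independent counts, and at most a fraction $r^2/n$ of the pairs of tuples intersect. So the conditional variance is at most $r^2/n$, and \eqref{eqn:limit} follows.

\paragraph{Proof of Theorem~\ref{thm:sharp}(b)}
All predictions are nonpositive and $Y_N=0$, so $U_I\ge Y_N$ if and only if $m_I(Y_N)=r$. Under the first convention, the number of nonzero tuples with $U_I\ge Y_N$ is thus $N^rH_r(Y_N)-1$. If $H_r(Y_N)\le\alpha^r$, this number is less than $\lfloor\alpha^rN^r\rfloor$, and the interval misses $Y_N$. On the event $G_N=1$, which has probability $p$, \eqref{eqn:limit} gives $H_r(Y_N)\to p^r/(r+1)<\alpha^r$. \qed

\paragraph{Proof of Theorem~\ref{thm:optimal}}
Choose $\beta$ with $p/c_r<\beta<\alpha$. For a constant algorithm with i.i.d.\ continuous residuals, the number $\Lambda$ of training residuals that reach the test residual is uniform on $\{0,\dots,n\}$. The vector $(H_a(Y_N))_a$ is then a coordinatewise nondecreasing function $h_n(\Lambda)$. Its entries are binomial tail probabilities under the first convention and hypergeometric ones under the second. In both cases $h_n(\lfloor\beta n\rfloor)\to(F_a(\beta))_a$.

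If $h_n(\lfloor\beta n\rfloor)\notin\mathcal R_n$, then the rule can exclude $Y_N$ only when $\Lambda<\lfloor\beta n\rfloor$, which has probability at most $\beta$. By hypothesis, therefore, $h_n(\lfloor\beta n\rfloor)\in\mathcal R_n$ for all large $n$.

Next, $v\mapsto F_a(v^{1/r})$ is concave on $[0,1]$. Indeed, writing $q=v^{1/r}$, its derivative is
\[
\binom{r-1}{a-1}\Big(\frac{1-q}{q}\Big)^{r-a},
\]
which is nonincreasing. Since $\EE{(p\xi)^r}=(p/c_r)^r$, Jensen's inequality gives
\[
\EE{F_a(p\xi)}\le F_a(p/c_r)<F_a(\beta),\qquad a=1,\dots,r .
\]
Return now to the example. Given $G_N=1$, \eqref{eqn:limit} shows that $(H_a(Y_N))_a$ lies coordinatewise below $h_n(\lfloor\beta n\rfloor)$ with probability tending to one. When it does, the rule excludes $Y_N$. \qed

\subsection{Proof of Theorem~\ref{thm:random}}

Let $a=(1+1/r)\alpha$. By Step 3, a failure to cover implies $Q_N\le a^r\xi$. By Step 2,
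\[
\PP{Q_N\le a^r\xi}=\EE{\Big(1-\frac{Q_N}{a^r}\Big)_+}=\EE{\frac1N\sum_{t=1}^N\Big(1-\frac{Q_t}{a^r}\Big)_+}.
\]
Apply \eqref{eqn:count} to $\cS=\{t:Q_t<a^r\}$, and put $x=|\cS|/N$. The quantity in the last expectation is at most
\[
x-\frac{x^{r+1}}{(r+1)a^r}.
\]
Over $x\ge0$ this is largest at $x=a$, where it equals $ar/(r+1)=\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:env}}

If $k=0$, the interval is $\R$ and (a) and (c) are immediate, so assume that $k\ge1$. The equality $A_{i,S}(y)=1$ implies $y\in[L_i^{\rm env},U_i^{\rm env}]$. Hence
\begin{equation}\label{eqn:support}
y\notin\Ch^{(r),\rm env}_{n,\alpha}(X_N)\quad\Longrightarrow\quad\#\{i:A_{i,S}(y)=1\text{ for some }S\}\le k-1 .
\end{equation}

\paragraph{Part (a)}
Form a digraph on $[N]$ with an arc $t\to i$ whenever $R_{t,T}>R_{i,T}$ for every $T\supseteq\{t,i\}$ of size at most $r+1$. It has no directed cycle of length at most $r+1$: taking $T$ to be the vertex set of such a cycle, the residuals would decrease strictly all the way around.

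Suppose that $s\ge1$ vertices have out-degree at least $N-k$. They induce a digraph with minimum out-degree at least $s-k$. So $s-k\le\delta_rs$, and $s\le\kappa_rk$. The out-degree of $t$ depends only on fits that omit $Z_t$, so by the argument of Step 2 its distribution does not depend on $t$. Thus vertex $N$ has out-degree at least $N-k$ with probability at most $\kappa_rk/N\le\kappa_r\alpha$. By \eqref{eqn:support}, this event occurs whenever the interval fails to cover.

\paragraph{Part (b)}
By (a), only a lower bound is needed. Fix a digraph on $v$ vertices with minimum out-degree $\delta v$ and no directed cycle of length at most $r+1$. Let
\[
b=\Big\lfloor\frac1v\min\Big\{\frac{k}{1-\delta},\,N\Big\}\Big\rfloor,\qquad s=vb .
\]
Replace each vertex by $b$ copies, and each arc by all $b^2$ arcs between the corresponding copies. Add $N-s$ further vertices, each receiving an arc from all $s$ copies. A short cycle in this digraph would project to a short closed walk in the original one, so there is none. Each copy has out-degree at least $\delta s+N-s\ge N-k$.

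Label the vertices by $[N]$. Every $T\subseteq[N]$ with $|T|\le r+1$ induces an acyclic digraph, so we can choose $\rho_T:T\to(0,\infty)$ that decreases strictly along arcs. Let $(X_1,\dots,X_N)$ be a uniformly random permutation of $[N]$, and let $Y\equiv0$. When the labels missing from its input form such a set $T$, the algorithm predicts $-\rho_T(x)$ at $x\in T$. In all other cases it predicts $0$. This algorithm is symmetric.

If $X_N\to X_i$ is an arc, then $U_i^{\rm env}$ is a maximum of finitely many terms $\rho_T(X_i)-\rho_T(X_N)<0$. When $X_N$ is one of the $s$ copies, this holds for all but at most $k-1$ indices $i$, and the interval misses $Y_N=0$. The miscoverage is thus at least $s/N\to\min\{1,\alpha/(1-\delta)\}$. Finally, $\delta$ can be taken arbitrarily close to $\delta_r$.

\paragraph{Part (c)}
Let $E\subseteq\{1,\dots,n\}$ with $|E|\le k-1$. Take the algorithm that always predicts $0$, with $Y_i=2\cdot\One{i\in E}$ and $y=1$. The jackknife+ interval is $\{0\}$, so the rule must exclude the array $A_{i,S}=\One{i\in E}$. By \eqref{eqn:support}, the array of any $y$ outside the envelope interval lies entrywise below one of these arrays. By monotonicity, that $y$ is excluded. \qed

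\subsection{Proof of Theorem~\ref{thm:sub}}

Let $j=\lfloor\alpha^r(B+1)\rfloor$. If $j=0$, the interval is $\R$ and the probability bound in (b) is negative, so assume that $j\ge1$.

\paragraph{Part (a)}
If the interval misses $Y_N$, then at most $j-1$ of the intervals $[L_{I_b},U_{I_b}]$ contain $Y_N$. Given the data, the number that do is ${\rm Binomial}(B,Q_N)$, by \eqref{eqn:Q}. Let $V$ be the $j$-th smallest of $B$ independent uniform variables, independent of the data. We use the standard identities $\PP{{\rm Binomial}(B,q)\le j-1}=\PP{V>q}$ and $\EE{V}=j/(B+1)$. By \eqref{eqn:tail} and Jensen's inequality, the miscoverage is at most
\[
\PP{Q_N<V}\le c_r\,\EE{V^{1/r}}\le c_r\Big(\frac j{B+1}\Big)^{1/r}\le c_r\alpha .
\]

\paragraph{Part (b)}
Put $\Delta=\eta\alpha^{r-1}$, so that
\begin{equation}\label{eqn:gap}
(\alpha-\eta)^r\le\alpha^r-\Delta,\qquad(\alpha+\eta)^r\ge\alpha^r+\Delta .
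\end{equation}
Let $u_\beta$ be the upper endpoint of $\Ch^{(r)}_{n,\beta}(X_N)$. Counting the zero tuple, a fraction at most $\beta^r$ of $\cI$ has $U_I>u_\beta$, and a fraction at least $\beta^r$ has $U_I\ge u_\beta$.

The upper endpoint of \eqref{eqn:sub} exceeds $u_{\alpha-\eta}$ only if at least $j\ge B\alpha^r-1$ draws have $U_{I_b}>u_{\alpha-\eta}$. It is below $u_{\alpha+\eta}$ only if at most $j-1\le B\alpha^r$ draws have $U_{I_b}\ge u_{\alpha+\eta}$. By \eqref{eqn:gap} and Hoeffding's inequality, each event has probability at most $\exp\{-2B(\Delta-1/B)_+^2\}$. The lower endpoint contributes two more such terms. \qed

\subsection{Proof of Theorem~\ref{thm:stable}}

As in the stability proofs of \citet{bcrt21}, we control the number of exceptional fits by Markov's inequality. Let
\[
l_i=\muh_{-i}(X_N)-R_i^{\rm LOO},\qquad u_i=\muh_{-i}(X_N)+R_i^{\rm LOO}.
\]
Fix $I\ne\mathbf 0$ and $i\in S(I)$. We pass from $\muh_{-i}$ to $\muh_{-S(I)}$ by at most $r-1$ single deletions. Each is made from a list of size between $n-r+1$ and $n-1$ that contains neither $Z_i$ nor $Z_N$. So, except with probability $2(r-1)\nu$, the two fits differ by at most $(r-1)\eps$ at both $X_i$ and $X_N$. A union bound over $i\in S(I)$ shows that
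\begin{equation}\label{eqn:good}
\Big|U_I-\min_{i\in S(I)}u_i\Big|\le e\qquad\text{and}\qquad\Big|L_I-\max_{i\in S(I)}l_i\Big|\le e,
\end{equation}
except with probability $2r(r-1)\nu$.

Let $D$ be the number of nonzero tuples violating \eqref{eqn:good}, and let $\Delta=\eta\alpha^{r-1}$. By Markov's inequality, $D\le\Delta N^r$ with probability at least $1-2r(r-1)\nu/\Delta$. Work on this event, and write $J_\beta=\lfloor\beta^rN^r\rfloor$. Since $D$ is an integer, \eqref{eqn:gap} gives
\[
J_{\alpha-\eta}\le J_\alpha-D,\qquad J_\alpha+D\le J_{\alpha+\eta}\le M .
\]
Let $w_{(J)}$ be the $J$-th largest of the values $\min_{i\in S(I)}u_i$. This list and the list $(U_I)_{I\neq\mathbf 0}$ differ by at most $e$ outside $D$ entries. Hence
\[
w_{(J_{\alpha+\eta})}-e\ \le\ \qhp_{M,\alpha^r}\{U_I\}\ \le\ w_{(J_{\alpha-\eta})}+e .
\]
By \eqref{eqn:identity}, $w_{(J_\beta)}=\qhp_{n,\beta}\{u_i\}$, which is the upper endpoint of the jackknife+ at level $\beta$. The same argument, applied on the same event to $-L_I$ and $-l_i$, treats the lower endpoints. \qed

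\end{document}
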